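# Annealed Majorization-Minimization with Monte Carlo and a Computational Threshold for Prior-Mass Rates in Affine Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hyperparameter estimation from a single data vector, when the marginal covariance is affine in the hyperparameters and the hyperprior is log-concave on a convex body. Bayesian theory bounds the error of a tempered posterior through the hyperprior mass of a Kullback–Leibler neighborhood of the truth, but it supplies no efficient algorithm. We propose an annealed variant of majorization-minimization with Monte Carlo that uses one probe vector per outer iteration and samples from the majorant. From any fixed starting point, and in polynomial time, it attains the prior-mass bound with the Kullback–Leibler divergence replaced by its symmetrization. The only loss is a factor polylogarithmic in the data dimension and the condition number. The bound does not involve the number of hyperparameters, and the true covariance need not belong to the model. A version holds for non-Gaussian data with finite second moments and finite Fisher information. We then show that the symmetrization is needed. In a one-parameter scale of divergences joining the two, no weaker divergence can be used by a polynomial-time estimator with values in the model, unless NP has randomized algorithms running in time $n^{O(\log\log n)}$.

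**Key words.** hierarchical Bayesian inverse problems, hyperparameter estimation, majorization-minimization, oracle inequalities, log-concave measures, hardness of approximation

**MSC codes.** 62C10, 62H12, 65C05, 68Q17

## 1. Introduction

In a linear inverse problem, an unknown $x$ is reconstructed from measurements $b=Ax+e\in\mathbb R^m$. The Gaussian distributions assigned to $x$ and $e$ usually depend on hyperparameters $\theta\in\Theta\subset\mathbb R^p$, which carry a hyperprior $\pi$ and must be learned from the same vector $b$. After subtracting the known mean and integrating out $x$, the model is

$$
b\mid\theta\sim P_\theta:=\mathcal N(0,\Psi(\theta)),\qquad \Psi(\theta)=AQ(\theta)A^\top+R(\theta).
\tag{1.1}
$$

The negative log-likelihood contains $\log\det\Psi(\theta)$, which is expensive and makes the problem nonconvex. Buser, Chung, Díaz and Saibaba [5] replace this term by a Monte Carlo estimate of its tangent plane, a method they call M³C. They prove that, with high probability, its accumulation points are stationary if the number of probe vectors grows fast enough. This leaves open whether the computed hyperparameters are accurate, and how much is lost by giving up the posterior distribution.

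We address these questions when $\Psi$ is affine in $\theta$. Two features of inverse problems determine the kind of guarantee we seek.

**Many hyperparameters.** A hierarchical prior may have one variance for every mode or location, so $p$ can exceed $m$. An error bound should then depend on what the hyperprior leaves uncertain, rather than on $p$.

**Model error.** The data rarely follow any $P_\theta$ exactly. The bound should degrade in proportion to the discrepancy.

Prior-mass bounds for tempered posteriors [20] have both properties. We ask which of these bounds an efficient algorithm can attain.

**Our Approach and Contributions.** We modify M³C so that it samples from a tempered majorant. Throughout, $\Psi$ is affine, $\pi$ is log-concave on a convex body, and $\kappa$ bounds the ratio of any two covariances in the model. The contributions are as follows.

1. We give a determinant-free algorithm with $O(\log(2\kappa)\log(2m\kappa))$ outer iterations. Each uses one probe vector and one draw from a log-concave density (Section 3).
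2. For every nondegenerate centered Gaussian truth, inside or outside the model, we prove that the algorithm attains the prior-mass rate for the *symmetrized* Kullback–Leibler divergence, up to a factor $O(\log^{3/2}(2\kappa)\log^2(2m))$. For any data law with finite second moments and Fisher information, we obtain corresponding bounds on the score and the likelihood (Theorem 4.7). No identifiability condition or warm start is needed.
3. We show that a log-concave positive semidefinite random matrix with mean $I$ has second moment at most $O(\log 2m)\,I$ (Lemma 4.5). This lets us use prior mass without any spectral-norm restriction on the neighborhood.
4. We identify a computational threshold. Charge a variance that is too large by a factor $\psi$ at the rate $(\psi^a-1)/a$. The tempered posterior attains the rate with $a=0$, and our algorithm attains it with $a=1$. Under a standard complexity assumption, no polynomial-time estimator with values in $\Theta$ attains it for any $a<1$, even up to polylogarithmic factors (Theorem 4.8).

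Section 2 gives background, Section 5 gives examples, and Section 6 concludes.

**Related work.** Majorization-minimization (MM) for variance components is known to converge to a Karush–Kuhn–Tucker point [21]. The probe bounds in [5] come from uniform trace estimation [17]. Zwiernik, Uhler and Richards [23] obtain global guarantees for linear covariance models when the number of replicated data vectors exceeds a multiple of $m$. Zwiernik [22] obtains parametric rates for convex alternatives to the likelihood in correctly specified models. For nonlinear inverse problems, Nickl and Wang [16] prove polynomial-time posterior computation from a suitable initialization, while cold-start Markov chains can fail [2].

Several ingredients are borrowed. Our probe is the auxiliary variable in the determinant-free sampler of Ellam, Strathmann, Girolami and Murray [10]. Annealing of log-concave densities follows [13]. The descent argument combines a three-point inequality of proximal type [6] with the change-of-measure method of [20]. Randomizing an algorithm so that it can reuse its data is the principle of adaptive data analysis [8]; we measure the reuse by Fisher information, as in [12], and apply Stein's integration by parts [18]. Bounding third moments through a Poincaré inequality goes back to Eldan [9], and Lemma 4.5 is related to the norm estimates for isotropic convex bodies in [3]. The lower bound amplifies the gap of [7] by a product construction, in the spirit of [1].

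## 2. Background

We write $\|u\|_K^2=u^\top Ku$, and $\|u\|$ for the Euclidean norm. The letter $C$ denotes an absolute constant whose value may change.

### 2.1. Hierarchical Model

**Assumption 2.1 (Model).** The set $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior, and $\pi$ has a log-concave density on $\Theta$. The map $\Psi:\Theta\to\mathbb S^m_{++}$ is affine. For a known $\kappa\ge1$,

$$
\Psi(\theta)\preceq\kappa\,\Psi(\theta')\qquad\text{for all }\theta,\theta'\in\Theta .
$$

We put $\lambda=1+\log\kappa$. The uniform condition number of [5] is an admissible $\kappa$. Up to a constant, the negative log-likelihood is

$$
\mathcal F(\theta)=\tfrac12\log\det\Psi(\theta)+\tfrac12\,b^\top\Psi(\theta)^{-1}b .
$$

**Assumption 2.2 (Data).** The law $P$ of $b$ has a weakly differentiable density $\varrho$. Its score $s=s(b)=-\nabla\varrho(b)/\varrho(b)$ satisfies $\mathbb E\|s\|^2+\mathbb E\|b\|^2<\infty$.

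This holds whenever $b$ is a square-integrable signal plus independent, nondegenerate Gaussian noise. Integration by parts gives $\mathbb E\,s^\top b=m$.

### 2.2. Divergences

We measure the misfit of $\theta$ by the relative Fisher information

$$
\mathcal I(\theta)=\mathbb E\,\|s-\Psi(\theta)^{-1}b\|_{\Psi(\theta)}^2
=\mathbb E\,s^\top\Psi(\theta)s+\mathbb E\,b^\top\Psi(\theta)^{-1}b-2m .
\tag{2.1}
$$

The second expression shows that $\mathcal I$ is convex. The Gaussian logarithmic Sobolev inequality [11] states that $\mathrm{KL}(P\|P_\theta)\le\frac12\mathcal I(\theta)$.

Suppose that $P=\mathcal N(0,\Psi_*)$ with $\Psi_*\succ0$, and let $\psi_1,\dots,\psi_m$ be the eigenvalues of $\Psi_*^{-1}\Psi(\theta)$. For $0\le a\le1$, define

$$
\mathcal D_a(\theta)=\sum_{i=1}^m\Big(\frac1{\psi_i}-1+\frac{\psi_i^a-1}{a}\Big),
\tag{2.2}
$$

reading the last term as $\log\psi_i$ when $a=0$. These divergences increase with $a$, and

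$$
\mathcal D_0=2\,\mathrm{KL}(P\|P_\theta),\qquad
\mathcal D_1=\mathcal I=2\,\mathrm{KL}(P\|P_\theta)+2\,\mathrm{KL}(P_\theta\|P).
$$

As usual for tempered posteriors, the loss is the Rényi divergence of order $1/2$,

$$
\ell(\theta)=-2\log\int\sqrt{dP\,dP_\theta}=\sum_{i=1}^m\log\frac{1+\psi_i}{2\sqrt{\psi_i}} .
$$

Jensen's inequality under any law $P'$ gives

$$
\ell(\theta)\le \mathrm{KL}(P'\|P)+\mathrm{KL}(P'\|P_\theta).
\tag{2.3}
$$

### 2.3. Prior-Mass Rates

For a divergence $\mathcal D$, its prior-mass rate is

$$
\mathcal C(\mathcal D)=\inf_{\varepsilon>0}\Big\{\varepsilon+\log\frac{e}{\pi(\theta:\mathcal D(\theta)\le\varepsilon)}\Big\}.
$$

A draw $\hat\theta$ from the tempered posterior, proportional to $e^{-\mathcal F/2}\pi$, satisfies $\mathbb E\,\ell(\hat\theta)\le2\,\mathcal C(\mathcal D_0)$; see [20]. This bound is our benchmark, and the proofs do not use it.

### 2.4. Auxiliary Results

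We use four known facts.

**(F1) Gibbs variational principle.** For probability measures $\mu,\Pi$ and bounded $\Phi$,
$$\int\Phi\,d\mu\le\mathrm{KL}(\mu\|\Pi)+\log\int e^\Phi d\Pi,$$
with equality when $\mu\propto e^\Phi\Pi$.

**(F2) Displacement convexity** (McCann [15]). Let $\Pi$ have a log-concave density on a convex body, and let $\mu,\nu\ll\Pi$. The optimal coupling $(\vartheta,\vartheta')$ of $\mu,\nu$ for quadratic cost is unique. The law $\mu_\eta$ of $(1-\eta)\vartheta+\eta\vartheta'$ satisfies
$$\mathrm{KL}(\mu_\eta\|\Pi)\le(1-\eta)\mathrm{KL}(\mu\|\Pi)+\eta\,\mathrm{KL}(\nu\|\Pi),\qquad 0\le\eta\le1.$$

**(F3) Poincaré inequality** (Klartag [14]). Let $\xi\in\mathbb R^d$ be log-concave with mean zero and identity covariance. For smooth $f$,
$$\operatorname{Var}f(\xi)\le C_0\log(2d)\,\mathbb E\|\nabla f(\xi)\|^2,$$
where $C_0$ is absolute.

**(F4) Matrix Chernoff bound** (Tropp [19]). Let $Y_i$ be independent $m\times m$ matrices with $0\preceq Y_i\preceq\gamma I$, and let $\omega=\lambda_{\min}(\sum_i\mathbb EY_i)$. For $0\le\eta\le1$,
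$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_iY_i\Big)\le\eta\omega\Big\}\le m\,e^{-(1-\eta)^2\omega/(2\gamma)}.$$

## 3. Annealed Majorization-Minimization for Estimating Hyperparameters

### 3.1. The One-Probe Majorant

Write $\Psi_t=\Psi(\theta_t)$. Up to an additive constant, the majorant of $2\mathcal F$ used in [5] is

$$\operatorname{tr}(\Psi_{t-1}^{-1}\Psi(\theta))+b^\top\Psi(\theta)^{-1}b.$$

With a probe $z_t\sim\mathcal N(0,\Psi_{t-1}^{-1})$, an unbiased estimate is

$$
h_t(\theta)=z_t^\top\Psi(\theta)z_t+b^\top\Psi(\theta)^{-1}b .
$$

This function is convex in $\theta$.

### 3.2. The Annealed Method

Each iterate is an average of $L$ copies of the hyperparameter. For $\vartheta=(\theta^{(1)},\dots,\theta^{(L)})\in\Theta^L$, put

$$\langle\vartheta\rangle=\frac1L\sum_{i=1}^L\theta^{(i)},\qquad \Pi=\pi^{\otimes L}.$$

Section 4.2 explains the purpose of the copies. We choose

$$
\gamma=4C_0\log(2m^2)+3,\qquad L=\lceil24\gamma\log(2m)\rceil,
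$$

$$
q=1-\frac1{130\lambda},\qquad \beta=\frac1{210\sqrt\lambda},\qquad T=1+\lceil65\lambda\log(2m\kappa)\rceil,\qquad\beta_t=\beta q^{T-t}.
$$

**Algorithm 3.1 (Annealed M³C).** The inputs are $b$ and any fixed $\theta_0\in\Theta$.

1. For $t=1,\dots,T$:
   - Draw $z_t\sim\mathcal N(0,\Psi_{t-1}^{-1})$.
   - Draw $\vartheta_t$ from $\mu_t(d\vartheta)\propto\exp\big(-\tfrac{\beta_t}2h_t(\langle\vartheta\rangle)\big)\,\Pi(d\vartheta)$.
   - Set $\theta_t=\langle\vartheta_t\rangle$.
2. Independently draw $\tau\in\{1,\dots,T\}$ with $\mathbb P(\tau=t)\propto\beta_t^2$. Return $\hat\theta=\theta_\tau$.

The schedule depends only on $m$ and $\kappa$. In particular, the size of the model error need not be known.

### 3.3. Computational Considerations

We count arithmetic operations and oracle calls, and do not analyze rounding errors.

1. **Probe.** Simulate $b'$ from (1.1) at $\theta_{t-1}$ and solve $\Psi_{t-1}z_t=b'$, as in [10].
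2. **Majorant.** Evaluating $h_t$ takes one product and one linear solve with $\Psi(\theta)$.
3. **Inner loop.** Suppose that $\Theta$ has a membership oracle and known inscribed and circumscribed balls, and that $-\log\pi$ is bounded and has an evaluation oracle. Since $\mu_t$ is log-concave, it can be sampled within total variation $\eta$ by the methods of [4]. The cost is polynomial in $pL$ and in the logarithms of three quantities: $1/\eta$, the ratio of the radii, and the oscillation of the log-density.

Algorithm 3.1 therefore runs in polynomial time. We analyze exact draws and account for $\eta$ after Theorem 4.7.

## 4. Analysis

Section 4.1 compares the iterates with any set of hyperparameters whose covariances have a suitable lower bound. Section 4.2 shows that averaging produces such a set. Section 4.3 combines these results, and Section 4.4 proves the lower bound. Assumptions 2.1 and 2.2 are in force in Sections 4.1–4.3.

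### 4.1. General Case

Write

$$
X_t=\Psi_t^{-1},\qquad r_t=X_tb,\qquad D_t=\mathbb E\,\mathrm{KL}(\mu_t\|\Pi).
$$

The *transcript* is $(z_1,\vartheta_1,\dots,z_T,\vartheta_T)$. Let $\mathcal H_t$ consist of $b$, $z_t$ and all earlier draws, so that $\mu_t$ is determined by $\mathcal H_t$.

The first lemma replaces the optimality condition of an exact minimization.

**Lemma 4.1 (Approximate stationarity).** *Let $\nu$ be a fixed law on $\Theta^L$ with $H=\mathrm{KL}(\nu\|\Pi)<\infty$. For each $t$ there is a random $\vartheta^\circ\sim\nu$, independent of $\mathcal H_t$, such that*

$$
\mathbb E\,\nabla h_t(\theta_t)^\top(\theta_t-\langle\vartheta^\circ\rangle)\le\frac{2}{\beta_t}(H-D_t).
$$

*Proof.* Condition on $\mathcal H_t$, and let $(\vartheta_t,\vartheta^\circ)$ be the optimal coupling of $\mu_t$ and $\nu$. It depends measurably on $\mathcal H_t$ because it is unique.

Put $\phi(\vartheta)=\frac{\beta_t}2h_t(\langle\vartheta\rangle)$. By (F1), $\mu_t$ minimizes $\int\phi\,d\mu+\mathrm{KL}(\mu\|\Pi)$. Comparing it with the interpolant in (F2) gives

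$$
\mathbb E\big[\phi(\vartheta_t)-\phi((1-\eta)\vartheta_t+\eta\vartheta^\circ)\mid\mathcal H_t\big]\le\eta\,\big(H-\mathrm{KL}(\mu_t\|\Pi)\big).
$$

Divide by $\eta$, let $\eta\downarrow0$, and take expectations. The conditional law of $\vartheta^\circ$ is always $\nu$, which gives the independence. ∎

**Lemma 4.2 (Majorization with one probe).** *For every $t$,*

$$
\mathbb E\,z_t^\top\Psi_tz_t\ge m+\mathbb E\log\det\Psi_t-\mathbb E\log\det\Psi_{t-1}-2D_t .
$$

*Proof.* With $\Psi=\Psi(\langle\vartheta\rangle)$, define

$$
\Phi(\vartheta)=\tfrac12\big[\log\det\Psi-\log\det\Psi_{t-1}-z_t^\top(\Psi-\Psi_{t-1})z_t\big].
$$

For fixed $\vartheta$, $e^\Phi$ is the likelihood ratio of $\mathcal N(0,\Psi^{-1})$ to the conditional law of $z_t$. Hence $\mathbb Ee^{\Phi(\vartheta)}=1$. By (F1) and Jensen's inequality, $\mathbb E\Phi(\vartheta_t)\le D_t$. Finally, $\mathbb E\,z_t^\top\Psi_{t-1}z_t=m$. ∎

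The main difficulty is that the same $b$ is used at every step. The iterates could select directions in which $b$ happens to be small and assign them almost no variance. The data would not reveal this error, yet it would make later majorants very steep. The next lemma limits the effect.

**Lemma 4.3 (Reuse of the data).** *Put*

$$
w_t=\mathbb E\|r_t-b\|^2,\qquad \Gamma=\mathbb E\|s-b\|^2+\sum_{t=1}^T\beta_t^2w_t .
$$

*Every bounded, measurable, $m\times m$ matrix function $U$ of the transcript satisfies*

$$
\big|\mathbb E[\operatorname{tr}U-b^\top Ub]\big|\le\big(\Gamma\;\mathbb E\|Ub\|^2\big)^{1/2}.
$$

*Proof.* Let $k(\cdot\mid b)$ be the density of the transcript given $b$. For a fixed transcript, it depends on $b$ only through the factors $\exp(-\frac{\beta_t}2b^\top X_tb)$ and the normalizing constants of the $\mu_t$. Therefore

$$
M:=-\nabla_b\log k=\sum_{t=1}^T\beta_t\big(r_t-\mathbb E[r_t\mid\mathcal H_t]\big).
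$$

Given $b$, the summands are martingale differences. They are thus orthogonal to one another and to $s-b$. Since $b$ is $\mathcal H_t$-measurable, $\mathbb E\|r_t-\mathbb E[r_t\mid\mathcal H_t]\|^2\le w_t$. It follows that

$$\mathbb E\|s-b+M\|^2\le\Gamma.$$

By Assumption 2.2 and Fubini's theorem, for almost every transcript the vector field $b\mapsto Ub\,\varrho(b)k(\cdot\mid b)$ and its weak derivatives are integrable. Its divergence therefore integrates to zero. Integrating also over the transcript gives

$$\mathbb E\operatorname{tr}U=\mathbb E\,(Ub)^\top(s+M).$$

Subtract $\mathbb E\,b^\top Ub$ and apply the Cauchy–Schwarz inequality. ∎

**Theorem 4.4 (Comparison with a set).** *Let $\mathcal S\subset\Theta^L$ be a fixed measurable set with $\Pi(\mathcal S)=e^{-H}>0$. Let $\bar\theta$ be the mean of $\langle\vartheta\rangle$ under $\nu=\Pi(\cdot\mid\mathcal S)$. Suppose that*

$$
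\mathcal I(\langle\vartheta\rangle)\le\varepsilon\quad\text{and}\quad\Psi(\langle\vartheta\rangle)\succeq\tfrac14\Psi(\bar\theta)\qquad\text{for all }\vartheta\in\mathcal S .
\tag{4.1}
$$

*Then $\mathcal I(\bar\theta)\le\varepsilon$, and with $\mathcal R_0=1+\varepsilon+\sqrt\lambda\,H$,*

$$
\mathbb E\|\Psi(\hat\theta)^{-1}b-s\|_{\Psi(\bar\theta)}^2\le C\mathcal R_0,
$$

$$
\mathbb E\,\mathrm{KL}(P_{\bar\theta}\|P_{\hat\theta})\le C\lambda\mathcal R_0,\qquad
\mathbb E[\mathcal F(\hat\theta)-\mathcal F(\bar\theta)]\le C\lambda\mathcal R_0 .
$$

*Proof.* Convexity gives $\mathcal I(\bar\theta)\le\varepsilon$. The algorithm and the conclusions are invariant under invertible linear changes of the data coordinates, so we may assume $\Psi(\bar\theta)=I$. Then $\mathbb E\|s-b\|^2\le\varepsilon$, and the eigenvalues of every $X_t$ lie in $[1/\kappa,\kappa]$.

With $g(x)=x-1-\log x$, define

$$
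\Delta_t=\mathbb E\operatorname{tr}g(X_t)=2\,\mathbb E\,\mathrm{KL}(P_{\bar\theta}\|P_{\theta_t}),
$$

$$
f_t=\mathbb E[\log\det\Psi_t+b^\top X_tb-\|b\|^2]=2\,\mathbb E[\mathcal F(\theta_t)-\mathcal F(\bar\theta)].
$$

Note that $0\le\Delta_t\le m\kappa$.

**Comparison of the errors.** Lemma 4.3 with $U=X_t-I$ gives

$$
|\Delta_t-f_t|\le\sqrt{w_t\Gamma}.
\tag{4.2}
$$

For $x\ge1/\kappa$, we have

$$0\le g(x)\le\lambda\min\{|x-1|,(x-1)^2\}.$$

This is immediate for $x\ge1$. For $x<1$, it follows from

$$g(x)=\sum_{j\ge2}\frac{(1-x)^j}{j}\le(1-x)^2\Big(\frac12+\log\frac1x\Big).$$

Consequently, $\mathbb E\,b^\top g(X_t)b\le\lambda w_t$ and $\mathbb E\|g(X_t)b\|^2\le\lambda^2w_t$. Lemma 4.3 with $U=g(X_t)$ yields

$$
\Delta_t\le\lambda w_t+\lambda\sqrt{w_t\Gamma}\le2\lambda(w_t+\Gamma).
\tag{4.3}
$$

**One outer iteration.** Take $\vartheta^\circ$ from Lemma 4.1. Write $\Psi_\circ=\Psi(\langle\vartheta^\circ\rangle)$ and $r_\circ=\Psi_\circ^{-1}b$. Differentiating $h_t$ and completing the square,

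$$
\begin{aligned}
\nabla h_t(\theta_t)^\top(\theta_t-\langle\vartheta^\circ\rangle)
&=z_t^\top(\Psi_t-\Psi_\circ)z_t-r_t^\top(\Psi_t-\Psi_\circ)r_t\\
&=z_t^\top(\Psi_t-\Psi_\circ)z_t+\|r_t-r_\circ\|_{\Psi_\circ}^2+b^\top X_tb-b^\top\Psi_\circ^{-1}b .
\end{aligned}
$$

The matrix $\Psi_\circ$ has mean $I$ and is independent of $\mathcal H_t$. Hence $\mathbb E\,z_t^\top\Psi_\circ z_t=\mathbb E\operatorname{tr}X_{t-1}$. For the same reason, (2.1) gives

$$
\mathbb E\,b^\top\Psi_\circ^{-1}b-\mathbb E\|b\|^2=\int\mathcal I(\langle\vartheta\rangle)\,d\nu-\mathcal I(\bar\theta)\le\varepsilon .
$$

Let $a_t=\mathbb E\|r_t-r_\circ\|_{\Psi_\circ}^2$. Combining Lemmas 4.1 and 4.2, and using $\beta_t\le1$, we obtain

$$
f_t+a_t\le\Delta_{t-1}+\varepsilon+\frac{2H}{\beta_t}-\Big(\frac2{\beta_t}-2\Big)D_t
\le\Delta_{t-1}+\varepsilon+\frac{2H}{\beta_t}.
\tag{4.4}
$$

Next, decompose

$$r_t-b=(r_t-r_\circ)+(r_\circ-s)+(s-b).$$

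We have $\mathbb E\|r_\circ-s\|_{\Psi_\circ}^2\le\varepsilon$ and $\Psi_\circ\succeq I/4$. The triangle inequality in $L^2$ gives $\sqrt{w_t}\le2\sqrt{a_t}+3\sqrt\varepsilon$, so $a_t\ge w_t/8-9\varepsilon/4$.

Insert this and (4.2) into (4.4), and use $\sqrt{w_t\Gamma}\le w_t/16+4\Gamma$. The result is

$$
\Delta_t+\frac{w_t}{16}\le\Delta_{t-1}+\frac{13}4\varepsilon+\frac{2H}{\beta_t}+4\Gamma .
$$

Put

$$c_t=q^{2(T-t)},\qquad W=\sum_{t=1}^Tc_t,\qquad S=\sum_{t=1}^Tc_tw_t.$$

Then $S$ is finite and $\Gamma\le\varepsilon+\beta^2S$. Applying (4.3) to half of the term $w_t/16$ gives

$$
\Big(1+\frac1{64\lambda}\Big)\Delta_t+\frac{w_t}{32}\le\Delta_{t-1}+8\varepsilon+\frac{2H}{\beta_t}+5\beta^2S .
\tag{4.5}
$$

**Summation.** Since $q^2\ge1-1/(65\lambda)$ and $\lambda\ge1$, we have $c_{t+1}\le(1+\frac1{64\lambda})c_t$. The choice of parameters also gives

$$
c_1\le\frac1{2m\kappa},\qquad 32\lambda\le W\le130\lambda,\qquad \sum_t\frac{c_t}{\beta_t}\le\frac{130\lambda}\beta,\qquad5\beta^2W\le\frac1{64}.
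$$

Multiply (4.5) by $c_t$ and sum. Each term $c_{t+1}\Delta_t$ with $t\ge1$ on the right is absorbed on the left. Therefore

$$
\frac S{32}\le1+8\varepsilon W+\frac{260\lambda H}\beta+\frac S{64}.
$$

It follows that $S/W\le C\mathcal R_0$ and $\Gamma\le\varepsilon+S/W\le C\mathcal R_0$.

Since $\mathbb P(\tau=t)=c_t/W$, we have $\mathbb E\|r_\tau-s\|^2\le2S/W+2\varepsilon$, which is the first bound. Averaging (4.3) over $\tau$ gives the second, and then (4.2) gives the third. ∎

### 4.2. Regularity of the Averaged Hyperprior

Without averaging, the second condition in (4.1) can be expensive. For example, let $\theta$ be uniform in the ball of radius $1-1/p$ in $\mathbb R^p$, let $P=\mathcal N(0,I)$, and take

$$
\Psi(\theta)=\begin{pmatrix}1&\theta^\top\\ \theta&I\end{pmatrix}.
$$

Here $\mathcal I(\theta)=2\|\theta\|^2/(1-\|\theta\|^2)$, so $\mathcal C(\mathcal I)=O(\sqrt p)$. However, the event $\Psi\succeq I/4$ has probability exponentially small in $p$. We now show that averaging $L$ copies removes this cost in every model.

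**Lemma 4.5 (Second moment).** *Let $\Psi\succeq0$ be a random $m\times m$ matrix with a compactly supported log-concave law and $\mathbb E\Psi=I$. Then $\mathbb E\Psi^2\preceq\gamma I$.*

*Proof.* Write

$$Z=\Psi-I=\sum_{j=1}^d\xi_jV_j,$$

where $d\le m^2$, the $V_j$ are fixed symmetric matrices, and $\xi$ is log-concave with mean zero and identity covariance. Let $c=C_0\log(2m^2)$. Let $\sigma$ be the largest eigenvalue of $\mathbb EZ^2=\sum_jV_j^2$, with unit eigenvector $v$. We may assume $\sigma>0$.

**Lower bound on the third moment.** Since $I+Z\succeq0$,

$$
0\le\mathbb E\,v^\top(I+Z)(Z-\sigma I)^2v=\mathbb E\,v^\top Z^3v+\sigma-\sigma^2 .
$$

**Upper bound on the third moment.** Put $F(\xi)=Z^2v$. Apply (F3) to each coordinate of $F$:

$$
\mathbb E\|F-\mathbb EF\|^2\le c\sum_j\mathbb E\|V_jZv+ZV_jv\|^2\le4c\sigma^2 .
$$

In the last step, we used $\sum_j\mathbb E\|V_jZv\|^2\le\sigma\,\mathbb E\|Zv\|^2=\sigma^2$ and $\sum_j\mathbb E\|ZV_jv\|^2\le\sigma\sum_j\|V_jv\|^2=\sigma^2$.

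The $\xi_j$ are centered and orthonormal in $L^2$. The Cauchy–Schwarz and Bessel inequalities give

$$
\mathbb E\,v^\top Z^3v=\sum_j(V_jv)^\top\mathbb E[\xi_jF]\le\sqrt\sigma\,\big(\mathbb E\|F-\mathbb EF\|^2\big)^{1/2}\le2\sqrt c\,\sigma^{3/2}.
$$

Together, the two bounds imply $\sigma\le1+2\sqrt{c\sigma}\le1+\sigma/2+2c$. Hence $\mathbb E\Psi^2\preceq(1+\sigma)I\preceq(4c+3)I$. ∎

**Lemma 4.6 (Averaging).** *Let $B\subset\Theta$ be closed and convex with $\pi(B)>0$, and let $\theta_B$ be the mean of $\pi(\cdot\mid B)$. Define*

$$
\mathcal S=\{\vartheta\in B^L:\Psi(\langle\vartheta\rangle)\succeq\tfrac12\Psi(\theta_B)\}.
$$

*Then $\Pi(\mathcal S)\ge\frac12\pi(B)^L$, and $\mathcal S$ satisfies the second condition in (4.1).*

*Proof.* Normalize $\Psi(\theta_B)=I$, and draw the $\theta^{(i)}$ independently from $\pi(\cdot\mid B)$. Each $\Psi(\theta^{(i)})$ has a log-concave law, because it is an affine image of one.

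Let $Y_i$ be $\Psi(\theta^{(i)})$ with its eigenvalues truncated above at $\gamma$. Since $\min\{x,\gamma\}\ge x-x^2/(4\gamma)$, Lemma 4.5 gives $\mathbb EY_i\succeq\frac34I$. By (F4) with $\eta=2/3$, the inequality $\frac1L\sum_iY_i\succeq\frac12I$ fails with probability at most

$$m\,e^{-L/(24\gamma)}\le\tfrac12.$$

As $Y_i\preceq\Psi(\theta^{(i)})$, this proves the bound on $\Pi(\mathcal S)$.

Conditioning a positive semidefinite matrix on an event of probability at least $1/2$ at most doubles its mean. Thus $\Psi(\bar\theta)\preceq2I$, and $\Psi(\langle\vartheta\rangle)\succeq\frac12I\succeq\frac14\Psi(\bar\theta)$ on $\mathcal S$. ∎

### 4.3. Error Analysis for the Annealed Method

**Theorem 4.7 (Prior-mass bound).** *Let Assumptions 2.1 and 2.2 hold. Let $B\subset\Theta$ be closed and convex with $\pi(B)>0$. Suppose that $\mathcal I(\theta)\le\varepsilon$ for every $\theta\in B$ with $\Psi(\theta)\succeq\frac12\Psi(\theta_B)$. This holds, in particular, for $B=\{\mathcal I\le\varepsilon\}$. Put*

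$$
\mathcal R=\varepsilon+\sqrt\lambda\,\log^2(2m)\,\log\frac e{\pi(B)} .
$$

*The output of Algorithm 3.1 has the following properties.*

*(i) There is a nonrandom $\bar\theta\in B$ with $\mathcal I(\bar\theta)\le\varepsilon$ and*
$$\mathbb E\|\Psi(\hat\theta)^{-1}b-s\|^2_{\Psi(\bar\theta)}\le C\mathcal R.$$

*(ii) For every fixed $\theta\in\Theta$,*
$$\mathbb E[\mathcal F(\hat\theta)-\mathcal F(\theta)]\le C\lambda\mathcal R.$$

*(iii) If $P=\mathcal N(0,\Psi_*)$ for any $\Psi_*\succ0$, then $\mathbb E\,\ell(\hat\theta)\le C\lambda\mathcal R$. Consequently,*

$$
\mathbb E\,\ell(\hat\theta)\le C\lambda^{3/2}\log^2(2m)\;\mathcal C(\mathcal D_1).
\tag{4.6}
$$

The algorithm does not depend on $B$, so these bounds hold for the best choice of $B$.

Part (i) also controls the reconstruction. Suppose that the noise is $\mathcal N(0,R)$ with known $R$, and that the signal $x$ is independent of it and has any square-integrable law. Tweedie's formula gives $\mathbb E[Ax\mid b]=b-Rs$. The plug-in reconstruction $\hat x=Q(\hat\theta)A^\top\Psi(\hat\theta)^{-1}b$ satisfies $A\hat x=b-R\Psi(\hat\theta)^{-1}b$. Since $R\preceq\Psi(\bar\theta)$,

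$$
\mathbb E\big\|A\hat x-\mathbb E[Ax\mid b]\big\|^2_{R^{-1}}\le C\mathcal R .
$$

This compares the computed prediction with the exact Bayes prediction under the unknown law of $x$.

*Proof.* The set $\mathcal S$ of Lemma 4.6 satisfies both conditions in (4.1), with $H\le L\log(1/\pi(B))+\log2$. Since $L=O(\log^2(2m))$, Theorem 4.4 applies with $\mathcal R_0\le C\mathcal R$. This gives (i).

For (ii), add to the last bound of Theorem 4.4 the inequality

$$
\mathbb E[\mathcal F(\bar\theta)-\mathcal F(\theta)]=\mathrm{KL}(P\|P_{\bar\theta})-\mathrm{KL}(P\|P_\theta)\le\varepsilon/2 .
$$

For (iii), apply (2.3) with $P'=P_{\bar\theta}$. For Gaussian $P$, we have $\mathrm{KL}(P_{\bar\theta}\|P)\le\frac12\mathcal D_1(\bar\theta)\le\varepsilon/2$, and Theorem 4.4 bounds the other term. Taking $B=\{\mathcal D_1\le\varepsilon\}$ and optimizing over $\varepsilon$ gives (4.6). ∎

**Inexact sampling.** A total variation error $\eta$ in each draw changes the law of the output, given $b$, by at most $T\eta$. In the coordinates where $\Psi(\bar\theta)=I$, each of the three losses is bounded in absolute value by $C\kappa^2(m+\varepsilon+\|s\|^2+\|b\|^2)$. Moreover, $\mathbb E(\|s\|^2+\|b\|^2)\le2m+\varepsilon$. The theorem therefore remains valid with $\eta=1/(Tm\kappa^2)$.

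### 4.4. The Computational Threshold

Apart from logarithmic factors, (4.6) differs from the bound for the tempered posterior only by having $\mathcal D_1$ in place of $\mathcal D_0$. The next result shows that this difference is needed.

**Theorem 4.8 (The exponent one is necessary).** *Fix $0\le a<1$ and $c>0$. Suppose that a randomized polynomial-time algorithm, given a model and $b$, returns $\hat\theta\in\Theta$ with*

$$
\mathbb E\,\ell(\hat\theta)\le c\,\log^c(2mp\kappa)\;\mathcal C(\mathcal D_a)
\tag{4.7}
$$

*whenever Assumption 2.1 holds and $P$ is a nondegenerate centered Gaussian. Then NP has bounded-error randomized algorithms with running time $n^{O(\log\log n)}$, in the same model of computation. This remains true if (4.7) is required only for diagonal $\Psi$ and uniform hyperpriors on explicitly given polytopes.*

We use the theorem of Dinur, Guruswami, Khot and Regev [7]: for every integer $K\ge3$ and every $\delta>0$, it is NP-hard to approximate the minimum size of a vertex cover in a $K$-uniform hypergraph within a factor $K-1-\delta$.

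*Proof.* Since $\mathcal D_a$ increases with $a$, we may assume $a>0$. Fix $K$ such that $2K^a<K-2$. Consider a $K$-uniform hypergraph with vertex set $V$, where $|V|=n$, and minimum cover size $v_*\ge1$. We choose a depth $d$ below.

**The model.** Use one coordinate $\theta_w\in[0,1]$ for each word $w$ over $V$ of length $1,\dots,d$. For the empty word, set $\theta_\emptyset=1$. Define $\Theta$ by

$$
\sum_{v\in e}\theta_{wv}\ge\theta_w\qquad\text{for every edge }e\text{ and every word with }|w|<d .
$$

This polytope contains $[\frac13,\frac23]^p$, where $p=n+\dots+n^d$. Let $\pi$ be uniform, and set

$$
\Psi(\theta)=\operatorname{diag}\big(1+K^d\theta_w\big)_{|w|=d}\otimes I_p,\qquad P=\mathcal N(0,I).
$$

Thus $m=pn^d$, and we may take $\kappa=1+K^d$. The model and a data vector can be generated in time $n^{O(d)}$.

**Every output bounds the cover size from above.** Call $w$ *heavy* if $\theta_w\ge K^{-|w|}$, and let $N(\theta)$ count the heavy words of length $d$. If $w$ is heavy and $|w|<d$, the constraints show that $\{v:wv\text{ is heavy}\}$ meets every edge. By induction,

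$$
N(\theta)\ge v_*^d\qquad\text{for all }\theta\in\Theta .
$$

Each heavy word of length $d$ contributes $p$ eigenvalues of size at least $2$. Since $\log(3/(2\sqrt2))>1/20$, we also have $\ell(\theta)\ge pN(\theta)/20$.

**A minimum cover gives a small prior-mass rate.** Fix a minimum cover. Let $\theta^\circ_w=1$ if all letters of $w$ belong to it, and $\theta^\circ_w=0$ otherwise. Then $\theta^\circ\in\Theta$.

Put $\eta=1/(m\kappa)$ and $B=(1-\eta)\theta^\circ+\eta\Theta$, so that $\pi(B)=\eta^p$. For $y\ge0$, an eigenvalue $1+y$ contributes at most $\min\{y,y^a/a\}$ to (2.2). On $B$, the $pv_*^d$ eigenvalues with $\theta^\circ_w=1$ have $y\le K^d$, and all others have $y\le1/m$. Hence

$$
\mathcal C(\mathcal D_a)\le2+\frac{p\,v_*^dK^{ad}}a+p\log(m\kappa).
$$

**Conclusion.** We have $\log(2mp\kappa)=O(d\log n)$. By (4.7) and Markov's inequality, there is a constant $c'=c'(a,c,K)$ such that, for large $n$, with probability at least $2/3$,

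$$
v_*^d\le N(\hat\theta)\le(d\log n)^{c'}K^{ad}v_*^d .
$$

Choose $d=O(\log\log n)$ large enough that $(d\log n)^{c'}\le2^d$. Then $N(\hat\theta)^{1/d}$ approximates $v_*$ within the factor $2K^a<K-2$. This solves an NP-hard problem in randomized time $n^{O(\log\log n)}$. ∎

The reduction uses a misspecified model and requires $\hat\theta\in\Theta$. It gives no lower bound for estimators that may return an arbitrary covariance.

## 5. Examples

We evaluate the bound in three settings. In each, $\pi$ is uniform, and $\mathcal R$ is the quantity in Theorem 4.7.

### 5.1. Many Variance Components

Let $\Psi(\theta)=V_0+\sum_{j=1}^p\theta_jV_j$ on $\Theta=\prod_j[0,u_j]$, with $V_0\succ0$ and $V_j\succeq0$. Let $P=P_{\theta^*}$ for any $\theta^*\in\Theta$, and define

$$
n_j=u_j\operatorname{tr}\big(\Psi(\theta^*)^{-1}V_j\big),\qquad d_*=\sum_{j=1}^p\log(1+n_j).
$$

**Corollary 5.1.** *In this model, Theorem 4.7 holds with $\mathcal R\le C\sqrt\lambda\log^2(2m)(1+d_*)$.*

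A component that is weak relative to the true covariance contributes about $n_j$, rather than one, to this effective dimension. The bound can therefore be small when $p\gg m$. The algorithm need not know which components are weak.

*Proof.* Let $\eta_j=1/(1+n_j)$, and let $B$ be the product of the intervals $(1-\eta_j)\theta_j^*+\eta_j[0,u_j]$. Then $\pi(B)=e^{-d_*}$, and $\theta_B\ge\theta^*/2$ coordinatewise.

If $\theta\in B$ and $\Psi(\theta)\succeq\frac12\Psi(\theta_B)$, the eigenvalues in (2.2) are at least $1/4$. The triangle inequality for the nuclear norm then gives

$$
\mathcal I(\theta)=\sum_i\frac{(\psi_i-1)^2}{\psi_i}\le3\sum_i|\psi_i-1|\le3\sum_j\eta_jn_j\le3d_* .\qquad∎
$$

### 5.2. Misspecified Models

**Corollary 5.2.** *Under Assumptions 2.1 and 2.2, with uniform $\pi$, Theorem 4.7 holds with*

$$
\mathcal R\le2\min_{\theta\in\Theta}\mathcal I(\theta)+Cp\sqrt\lambda\,\log^2(2m)\log(2m\kappa).
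$$

*Proof.* Let $\theta^\circ$ minimize $\mathcal I$. By (2.1), $\mathcal I(\theta)+2m\le\kappa(\mathcal I(\theta^\circ)+2m)$ for all $\theta\in\Theta$. Take $B=(1-\eta)\theta^\circ+\eta\Theta$ with $\eta=1/(m\kappa)$. Convexity gives $\mathcal I\le2\mathcal I(\theta^\circ)+2$ on $B$, and $\pi(B)=\eta^p$. ∎

Thus model error enters the score and reconstruction bounds with an absolute constant, whatever the condition number.

### 5.3. Uncertain Forward Operators

Suppose that $A(y)=A_0+\sum_{j=1}^ky_jA_j$ with $\|y\|\le1$, that $x\sim\mathcal N(0,Q)$, and that $Q$ and $R\succ0$ are known. The covariance is quadratic in $y$, but it is affine in $Y=(1,y^\top)^\top(1,y^\top)$:

$$
\Psi(Y)=R+\sum_{i,j=0}^kY_{ij}A_iQA_j^\top .
$$

Corollary 5.2 applies on the convex set $\{Y\succeq0:Y_{00}=1,\ \operatorname{tr}Y\le2\}$, with $p=O(k^2)$ and no model error. The algorithm estimates the covariance with Rényi loss $O(k^2\log^{9/2}(2m\kappa))$. Its output is a matrix $Y$, which need not have rank one.

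## 6. Conclusions

For affine covariance models with log-concave hyperpriors on convex bodies, sampling from an annealed one-probe majorant gives a global statistical guarantee in polynomial time. The error is governed by the hyperprior mass near the truth, up to logarithmic factors, and the guarantee allows model error and non-Gaussian data. Within the scale $\mathcal D_a$, the symmetrized Kullback–Leibler divergence is the weakest one for which an efficient estimator with values in the model can have such a guarantee, under the stated complexity assumption.

The constants have not been optimized, and we have not tested the method numerically. It remains open whether the logarithmic factors can be removed, and whether the threshold persists for estimators that may leave the model.
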